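# A Short Convergence Proof for the Two-Stage Distributed Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract— We give a short, self-contained proof of the convergence theorem of Bürger, Notarstefano and Allgöwer for the Two-Stage Distributed Simplex algorithm. The local constraint sets are arbitrary nonempty polyhedra, the network is asynchronous and jointly strongly connected, and the big-M constant is sufficiently large. The proof follows only the best state that any agent ever holds, which spreads through the network and certifies the answer. The agents thus agree on an optimal solution, or detect unboundedness or infeasibility, in finite time. There is one exception: an infeasible program with a ray of decreasing cost may be reported as unbounded. We show that this does happen, and that a second run with zero costs removes the exception.**

## I. Introduction

Agents in a network often share resources while each of them obeys private constraints. When the costs and constraints are linear, they can reach an optimal joint decision without a coordinator by exchanging simplex bases.

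The Two-Stage Distributed Simplex of Bürger, Notarstefano and Allgöwer [1] does this by combining the Distributed Simplex [2], [3] with Dantzig–Wolfe column generation [4]. Its analysis builds on the constraints consensus of Notarstefano and Bullo [5]. Later work includes a cutting-plane variant with asymptotic convergence [6] and finite-time schemes for submodular minimization [7] and generalized assignment [8]. The results of [6]–[8] concern problems with a finite optimum.

Our contribution is a simpler proof of the main result of [1], Theorem 4.4. One identity shows that an update leaves an agent with a state at least as good as its previous state and every state it received. Hence the best state ever held reaches all agents and never changes again. Reading off this state settles optimality, unboundedness and infeasibility together. We assume a sufficiently large big-M constant, as does [1], and joint instead of periodic strong connectivity.

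The infeasibility statement of [1] is false as printed for some programs that are infeasible and also have a ray of decreasing cost. We prove the theorem for the unchanged algorithm on all other programs. We then obtain it for every program by adding a second run, which starts only after the algorithm has signalled unboundedness.

Section II fixes the problem and the network, and § III recalls column generation. The algorithm, the proof and a comparison with earlier arguments are in § IV.

## II. Problem Statement

### A. Distributed Linear Programs

Agent $i\in\{1,\dots,N\}$ knows a nonempty polyhedron $\mathcal X_i\subseteq\mathbb R^{n_i}$, a cost vector $c_i$, a matrix $A_i\in\mathbb R^{d\times n_i}$ and the common vector $b_0\in\mathbb R^d$. The agents have to solve

$$OP:\qquad \min_{x_i\in\mathcal X_i}\ \sum_{i=1}^N c_i^Tx_i\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b_0 .$$

After changing the signs of some rows, we have $b_0\ge0$. No rank, boundedness or nondegeneracy condition is imposed.

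A *descent ray* of OP is a tuple $(\xi_1,\dots,\xi_N)$ of recession directions of the sets $\mathcal X_i$ with $\sum_iA_i\xi_i=0$ and $\sum_ic_i^T\xi_i<0$. A feasible program with a descent ray is unbounded. There is no descent ray if all $\mathcal X_i$ are bounded or all $c_i$ are zero.

### B. Communication Network

The digraph $\mathcal G_c(t)$ contains the edge $(j,i)$ when agent $j$ sends its current state to agent $i$ at time $t$. Agents process their messages in *updates*, which need not be synchronized.

*Assumption 2.1 (Joint strong connectivity):* For every $t$, the digraph $\bigcup_{\tau\ge t}\mathcal G_c(\tau)$ is strongly connected. Every message is processed after a finite delay. Every agent updates at arbitrarily late times, but only finitely often in any bounded interval. □

The periodically connected networks of [1] are a special case.

## III. A Review of Column Generation

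### A. Master Program

By the Minkowski–Weyl theorem [9], there are finite sets $\mathcal P_i,\mathcal R_i$ with $\mathcal X_i=\operatorname{conv}\mathcal P_i+\operatorname{cone}\mathcal R_i$. If $\mathcal X_i$ contains no line, we take its extreme points and one vector on each extreme ray. This is the only outside result that we use.

Each point $x^h\in\mathcal P_i$ and each ray $x^h\in\mathcal R_i$ generates a *column* $h$, labelled with its owner $i$. Its data are

$$\mathbf c_h=c_i^Tx^h,\qquad \mathbf a_h=\begin{bmatrix}A_ix^h\\ e_i\end{bmatrix}\ \text{for a point},\qquad \mathbf a_h=\begin{bmatrix}A_ix^h\\ 0\end{bmatrix}\ \text{for a ray},$$

where $e_i$ is the $i$th unit vector of $\mathbb R^N$. Columns with the same owner and data are identified, and the owner keeps one generator.

Let $m=d+N$. We add a set $B_M$ of $m$ *artificial* columns, which form an identity matrix, have cost $M$ and carry the label $0$. All these columns together give a finite matrix $\mathbf A$ and a cost vector $\mathbf c$. The master program minimizes $\mathbf c^T\lambda$ subject to $\mathbf A\lambda=\mathbf b:=(b_0,1,\dots,1)$ and $\lambda\ge0$.

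Suppose that $\lambda\ge0$ vanishes on $B_M$. Agent $i$ can form $x_i(\lambda)=\sum\lambda_hx^h$, summing over its own columns. Row $d+i$ of $\mathbf A\lambda$ is the total weight of the points in this sum. Therefore:

- **(D1)** If $\mathbf A\lambda=\mathbf b$, then $x(\lambda)$ is feasible for OP and has cost $\mathbf c^T\lambda$.
- **(D2)** If $\mathbf A\lambda=0$ and $\mathbf c^T\lambda<0$, then $x(\lambda)$ is a descent ray.

### B. Sub-Problems

A *basis* is a set $B$ of $m$ columns with $\mathbf A_B$ invertible. Its multipliers $y\in\mathbb R^d$, $\pi\in\mathbb R^N$ are given by $[y^T,\pi^T]=\mathbf c_B^T\mathbf A_B^{-1}$. The *reduced cost* of a column $h$ is $\mathbf c_h-[y^T,\pi^T]\mathbf a_h$, which is zero for $h\in B$. The sub-problem of agent $i$ is

$$SP_i:\qquad z_i=\inf_{x_i\in\mathcal X_i}\,(c_i-A_i^Ty)^Tx_i .$$

Its solver returns a minimizer in $\mathcal P_i$ or, if $z_i=-\infty$, an element of $\mathcal R_i$ with negative objective value. If $z_i<\pi_i$, the column so generated has negative reduced cost in either case.

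## IV. Two-Stage Distributed Simplex Algorithm

### A. Lexicographic Simplex

The local computations in [1] use the lexicographic rules of [2], which perturb both the right-hand side and the cost (see also [10], [11]). We write them out in polynomial form. Number the columns $h=1,2,\dots$ in lexicographic order, breaking ties by owner, and set

$$\mathbf b^\epsilon=\mathbf b+(\epsilon,\epsilon^2,\dots,\epsilon^m),\qquad \mathbf c^\epsilon_h=\mathbf c_h+\epsilon^h .$$

Polynomials in $\epsilon$ are compared by their values for all sufficiently small $\epsilon>0$. This is the lexicographic comparison of their coefficients.

For a basis $B$ and a column $h\notin B$, define:

- $\lambda^B$, the solution of $\mathbf A\lambda=\mathbf b^\epsilon$ supported on $B$;
- $\mu^{B,h}$, the solution of $\mathbf A\mu=0$ supported on $B\cup\{h\}$ with $\mu_h=1$;
- $r_B(h)=(\mathbf c^\epsilon)^T\mu^{B,h}$, whose constant term is the reduced cost of $h$.

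The perturbation guarantees that

$$\lambda^B_h\ne0\quad(h\in B),\qquad\qquad r_B(h)\ne0\quad(h\notin B).\tag{1}$$

Indeed, the coefficients of $\epsilon,\dots,\epsilon^m$ in $\lambda^B_h$ form a row of $\mathbf A_B^{-1}$, and the coefficient of $\epsilon^h$ in $r_B(h)$ is $1$.

The basis $B$ is *lex-feasible* if $\lambda^B\ge0$. Since $\mathbf b\ge0$, the basis $B_M$ is lex-feasible. A column $h\notin B$ is *admissible* if $r_B(h)<0$. In particular, every column with negative reduced cost is admissible. Two routines act on a lex-feasible basis $B$.

> $\mathtt{Pivot}(B,h)$, for admissible $h$: Let $\mu=\mu^{B,h}$. If $\mu\ge0$, return $\mathtt{null}$. Otherwise choose $\ell$ minimizing $\theta=\lambda^B_\ell/(-\mu_\ell)$ subject to $\mu_\ell<0$, and exchange $\ell$ for $h$.
>
> $\mathtt{Simplex}(H,B)$, for a set of columns $H\supseteq B$: Pivot on admissible columns of $H$, in any order, until there is none or $\mathtt{null}$ is returned.

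The exchange gives a basis because $\mu_\ell\neq0$. This basis is lex-feasible because its solution is $\lambda^B+\theta\mu\ge0$. All tests depend only on the columns involved and their relative order, so they can be evaluated locally.

### B. The Algorithm and Its Convergence

A *state* is a lex-feasible basis or the symbol $\mathtt{null}$.

> *Two-Stage Distributed Simplex* [1]: Every agent starts from $B_M$ and sends its state to its out-neighbors.¹ In an update, agent $i$ takes the state $\mathtt{null}$ if it holds or has received $\mathtt{null}$. Otherwise it changes its basis $B$ in two stages.
>
> **(S-I)** It sets $B\leftarrow\mathtt{Simplex}(H,B)$, where $H$ is the union of $B$ and the received bases.
>
> **(S-II)** Unless $B=\mathtt{null}$, it solves $SP_i$ with the multipliers of $B$. If $z_i<\pi_i$, it sets $B\leftarrow\mathtt{Pivot}(B,h)$ for the generated column $h$.

¹ *As in the description and proof in [1], a message stands for the sender's whole basis. Artificial columns can be left out of messages if the receiver adds $B_M$ to $H$. The proof below needs only that $H$ contains the bases in question.*

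Let $\Phi(B)=(\mathbf c^\epsilon)^T\lambda^B$ and $\Phi(\mathtt{null})=-\infty$. We partially order the finitely many states by

$$B\preceq B'\quad\Longleftrightarrow\quad B=B'\ \text{ or }\ \Phi(B)<\Phi(B').$$

*Lemma 4.1 (One update):* Every pivot strictly decreases $\Phi$, and every update terminates. The new state is $\preceq$ the previous state and $\preceq$ every state received. □

*Proof:* For lex-feasible bases $B$ and $B'$ we have

$$\lambda^{B'}-\lambda^B=\sum_{h\in B'\setminus B}\lambda^{B'}_h\,\mu^{B,h},$$

because both sides lie in the kernel of $\mathbf A$ and they agree outside $B$. Multiplying by $(\mathbf c^\epsilon)^T$ gives

$$\Phi(B')-\Phi(B)=\sum_{h\in B'\setminus B}\lambda^{B'}_h\,r_B(h),\tag{2}$$

and the weights $\lambda^{B'}_h$ are positive by (1).

If $B'$ arises from $B$ by a pivot, the sum is a single negative term. A pivot that returns $\mathtt{null}$ also decreases $\Phi$. Hence updates terminate, and the new state is $\preceq$ the previous one.

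If (S-I) ends at the basis $B$ and $B'$ was received, then no column of $B'$ is admissible. By (1), every term in (2) is positive, and the sum is empty only if $B'=B$. Thus $B\preceq B'$, and (S-II) preserves this relation. In all remaining cases the new state is $\mathtt{null}$, which is the least state. ■

We next specify how large $M$ must be. Write $\bar\lambda^B$ for the value of $\lambda^B$ at $\epsilon=0$. Let $V$ consist of all nonnegative vectors among the $\bar\lambda^B$ and the $\mu^{B,h}$. This set is finite and does not depend on $M$. A vector has *artificial weight* if it has a positive entry on $B_M$. Fix $K\ge0$ that is at least the cost of some feasible point of OP, with $K=0$ if there is none. We require that

$$\mathbf c^Tv>K\quad\text{for every }v\in V\text{ with artificial weight.}\tag{3}$$

Each left-hand side is affine in $M$ with positive slope. So (3) holds for all $M$ above a threshold that depends only on OP. If all $c_i$ are zero, we take $K=0$, and every $M>0$ will do.

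*Theorem 4.2 (Convergence):* Let Assumption 2.1 and (3) hold. From some finite time $T_f$ on, all agents hold the same state $B^*$, and one of the following is true.

- **(a)** $B^*$ is a basis, $\bar\lambda^{B^*}$ has no artificial weight, and $x(\bar\lambda^{B^*})$ is an optimal solution of OP.
- **(b)** $B^*$ is a basis, $\bar\lambda^{B^*}$ has artificial weight, and OP is infeasible.
- **(c)** $B^*=\mathtt{null}$, and OP has a descent ray.

Consequently, the outcome is (a) if OP has a finite optimal solution, (c) if OP is unbounded, and (b) if OP is infeasible and has no descent ray. □

*Proof:* Among all states that are ever held by any agent, choose a $\preceq$-minimal one, $B^*$. By Lemma 4.1 and minimality, an agent that holds $B^*$ keeps it forever, and an agent that receives $B^*$ adopts it. So from some time on, all agents that ever hold $B^*$ hold it simultaneously. If there were any other agents, Assumption 2.1 would later deliver $B^*$ to one of them, a contradiction. This gives $T_f$.

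Suppose that $B^*=\mathtt{null}$. The first $\mathtt{null}$ came from a pivot with $\mu=\mu^{B,h}\ge0$ and $r_B(h)<0$. Hence $\mathbf c^T\mu\le(\mathbf c^\epsilon)^T\mu<0\le K$. By (3), $\mu$ has no artificial weight, and (D2) gives (c).

Suppose that $B^*$ is a basis, with multipliers $(y,\pi)$. Every agent updates after $T_f$, and it does not pivot, since a pivot would decrease $\Phi$. Hence $z_i\ge\pi_i$ for all $i$. Every feasible point $x$ of OP therefore satisfies

$$\sum_ic_i^Tx_i\ \ge\ \sum_i\big(y^TA_ix_i+\pi_i\big)\ =\ y^Tb_0+\sum_i\pi_i\ =\ \mathbf c^T\bar\lambda^{B^*}.\tag{4}$$

If $\bar\lambda^{B^*}$ has no artificial weight, then by (D1) the point $x(\bar\lambda^{B^*})$ is feasible and attains this bound, which is (a). Otherwise the bound exceeds $K$ by (3). By the choice of $K$ there is then no feasible point, which is (b).

Finally, a finite optimal solution excludes (b) and (c), unboundedness excludes (a) and (b), and infeasibility without a descent ray excludes (a) and (c). ■

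This proves statements (i) and (ii) of [1, Theorem 4.4], and statement (iii) for programs without a descent ray. In [1], $\mathtt{null}$ is the report of unboundedness. With this meaning, (iii) cannot hold in general.

*Example 4.3 (An ambiguous signal):* Let $N=2$, $d=1$, $b_0=1$, and

$$\mathcal X_1=[0,\infty),\quad c_1=-1,\quad A_1=0,\qquad\qquad\mathcal X_2=\{\beta\},\quad c_2=0,\quad A_2=1 .$$

OP is unbounded for $\beta=1$ and infeasible for $\beta=0$. Whatever the multipliers are, $SP_1$ returns a ray, and its column has $\mathbf a_h=0$. Thus $\mu^{B,h}\geq0$, and agent 1 reaches $\mathtt{null}$ in its first update. For every $M$, both programs end with all agents in the state $\mathtt{null}$. □

This ambiguity is familiar from the centralized big-M method [12], and the usual feasibility test resolves it. An agent that reaches $\mathtt{null}$ starts a *second run* of the same algorithm from $B_M$, with its $c_i$ replaced by zero. It attaches the state of this run to its $\mathtt{null}$ messages.

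An agent whose current basis $B$, in either run, has artificial weight in $\bar\lambda^B$ reports infeasibility. Otherwise it reports optimality in the first run and unboundedness in the second.

*Corollary 4.4 (All programs):* Let Assumption 2.1 and (3) hold, and let the agents use the second run. From some finite time on, all agents

1. hold a common basis that yields an optimal solution, if OP has a finite optimal solution;
2. report unboundedness, if OP is unbounded;
3. report infeasibility, if OP is infeasible. □

*Proof:* In cases (a) and (b), no agent ever reaches $\mathtt{null}$, and the reports are correct by Theorem 4.2. In case (c), all agents have started the second run by time $T_f$. Regard an agent as silent and holding $B_M$ in that run until it starts. The second run then satisfies Assumption 2.1, and Theorem 4.2 applies to it. The zero-cost program has no descent ray, so this run ends in (b) if OP is infeasible and in (a) if OP is feasible. In the latter case, the descent ray from the first run shows that OP is unbounded. ■

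*Remark 4.5 (Halting):* As in [1], [5], [8], periodic connectivity lets an agent recognize that its basis is final. Let $N\ge2$, let messages be processed at once, and let the union of the graphs over every interval $(t,t+T_c]$ be strongly connected. If agent $i$ holds the basis $B$ throughout $[t,t+(2N-1)T_c]$, then $B=B^*$.

To see this, fix any state $S$. By Lemma 4.1, the set of agents with state $\preceq S$ never shrinks, and it grows in each period unless it is empty or complete. So all states are $\preceq B$ at time $t+(N-1)T_c$. A strictly smaller state held by time $t+NT_c$ would force agent $i$ below $B$ by time $t+(2N-1)T_c$. Hence all agents hold $B$ during the $N$th period, in which each of them updates without pivoting. No state changes afterwards. □

### C. Discussion

The proof in [1] has two phases. It first argues that every agent keeps improving until it reaches the optimal value. This uses the existence of pivot sequences to an optimum and a propagation argument from [2], [5]. It then changes to the lexicographic cost and runs a second convergence argument to make the bases equal. Unboundedness and infeasibility are referred to [2].

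The closest argument to ours is that of [5, Theorem IV.4], to which we owe the use of a monotone value on a finite set of bases. It shows that each node's value stabilizes, compares the limits along time-respecting paths, and deduces optimality from the locality axiom of abstract programs. It gives agreement on a basis when the optimal basis is unique. Here that last step is unavailable: (S-II) uses the unperturbed cost, so the final basis need not be the lexicographically optimal one [1]. Among the later column generation schemes, [7] states its convergence theorem without proof. The theorem of [8] assumes feasibility and bounded local sets, and takes a lexicographic solver as given.

Our ingredients are classical. Equation (2) is the reduced cost formula, (4) is the Dantzig–Wolfe optimality test, and following an extremal value is the standard argument for flooding algorithms [13]. The simplification comes from choosing the best state *actually reached*, instead of proving progress toward an optimum specified in advance. Agreement on the basis itself then follows at once, before anything is known about its optimality. We need no second phase, no limit for each agent, no pivot paths and no uniqueness of an optimal basis. Strong duality and the equivalence of OP with the master program are not used either.

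## V. Conclusions

For a jointly strongly connected network and sufficiently large $M$, the convergence of the Two-Stage Distributed Simplex follows from one identity and one extremal choice. The argument covers degenerate problems and unbounded local polyhedra. It also shows that the signal $\mathtt{null}$ certifies a descent ray but not feasibility. With a second, zero-cost run after this signal, the agents reach the correct conclusion on every program in finite time.
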